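# Minimax Inference for Two-way Structured Data: Optimal Tests for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized matrix decomposition inference (GMDI) uses auxiliary row and column structures to test one coefficient in a high-dimensional regression with dependent sub-Gaussian errors. Its guarantees are asymptotic, require a sparse Riesz condition, and leave the best attainable power unknown. This paper determines the minimax detection radius, up to a universal constant, for every fixed design. The errors may be any sub-Gaussian vector compatible with one of a collection of row structures. The coefficients may range over any star-shaped set, convex or not. The radius is given by a convex program over linear contrasts, and it is attained by a test that is valid in finite samples. No logarithmic factor is lost. For coefficients that are sparse in the eigenbasis of the column structure, a Riesz condition of somewhat higher rank yields an explicit formula and an optimal polynomial-time test. The characterization extends to errors with finitely many moments.

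## 1. Introduction

This paper concerns the test of $H_{0,j}:\beta_j^*=0$ in a linear model whose samples and variables are both structured. Microbiome studies are a typical source of such data. Taxa are related through a phylogeny, subjects are related through diet or household, and many columns of the design can be nearly collinear.

Wang et al. (2023) encode these relations in a row structure $H$ and a column structure $Q$. Their Theorems 3.3 and 3.4 show that GMDI is asymptotically valid, and that it has power above an explicit threshold. The errors are a linear transformation of i.i.d. sub-Gaussian variables, a Lindeberg condition is imposed, and three further assumptions are made:

- (A1) $H$ whitens the errors asymptotically, up to scale.
- (A2) $\beta^*$ is approximately $s_0$-sparse in the eigenbasis of $Q$, with $s_0=o\{(n/\log p)^r\}$ and $r<1/2$.
- (A3) The transformed design satisfies a sparse Riesz condition.

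Those authors note that GMDI is not optimal. They also leave open the treatment of several candidate row structures and of an uncertain column structure. The question addressed here is how small a coefficient can be detected on the design that was actually observed.

The answer is classical for convex parameter sets and Gaussian errors, where affine procedures are nearly minimax on every design (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020). Sparse sets are not convex. For unions of convex sets, the general bounds of Cai and Low (2004) and Juditsky and Nemirovski (2020) lose a factor that grows with the number of sets. The debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) needs restricted eigenvalue conditions. Its minimax theory, from Cai and Guo (2017) to the general loadings of Xie and Huang (2026), concerns random designs. Sharp rates are also known in the sequence model (Collier, Comminges and Tsybakov, 2017; Xie and Huang, 2025). We know of no earlier constant-factor characterization for an arbitrary design and a nonconvex parameter set.

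### 1.1. Our Contributions

Theorems 3.1 and 3.2 give a finite-sample test and a matching lower bound. They use no condition on the design, no independent innovations, and no Lindeberg condition. Assumption (A1) is reduced to a one-sided bound, and (A2) is replaced by an arbitrary star-shaped set. Collections of row and column structures are allowed. The ratio of the upper and lower bounds is universal, and does not depend even on the two error probabilities.

We then evaluate the radius under eigen-sparsity. Theorem 3.3 bounds it by finite convex programs for every design. Corollary 3.4 shows that, in the setting of GMDI, it is at most a constant times the GMDI threshold, for every choice of GMDI weights. Theorem 3.5 gives its exact order and a polynomial-time test under a Riesz condition. Theorem 3.6 removes sub-Gaussianity.

Optimality refers to the error classes stated below. They are larger than both the Gaussian class and the class of Wang et al. (2023), and the lower bounds are not claimed for those smaller classes.

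Several ideas are borrowed. Combining pairwise linear tests follows Goldenshluger, Juditsky and Nemirovski (2015). Our key separation argument is of the kind used by Pietsch (1967), and by Larsson, Ramdas and Ruf (2025) for hypotheses defined by moment constraints. Hiding a sparse signal in an unknown error law appears in Comminges et al. (2021). The random sparse vectors in the lower bounds are variants of Maurey's sampling argument.

### 1.2. Organization and Notation

Section 2 states the model. Section 3 presents the test and its optimality, Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard normal vector. A random vector $\xi$ is *sub-Gaussian* if $\mathbb E e^{v^\top\xi}\le e^{\|v\|^2/2}$ for all $v$. For $T\subset\mathbb R^n$, put

$$
\|x\|_T=\sup_{w\in T}|w^\top x|,\qquad 
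\mathcal G_\delta(T)=\mathbb E\|g\|_T+\sqrt{\log(1/\delta)}\,\sup_{w\in T}\|w\|.
$$

Suprema over empty sets are zero, and infima over empty sets are infinite. The constants $c,C$ may change from line to line.

## 2. The model

Let $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ is deterministic and arbitrary. We assume the following.

- **(C1)** The vector $H^{1/2}\epsilon$ is sub-Gaussian for at least one $H$ in a known collection $\mathcal H$ of positive definite matrices.
- **(C2)** The vector $\beta^*$ lies in a known set $\mathcal B$ with $t\mathcal B\subset\mathcal B$ for all $t\in[0,1]$.

Wang et al. (2023) take $\epsilon=L_\psi^\top\tilde\epsilon$, with i.i.d. entries satisfying $\mathbb Ee^{t\tilde\epsilon_i}\le e^{C_0t^2/2}$. This gives (C1) with

$$
\mathcal H=\{H/\sigma^2\},\qquad \sigma^2=C_0\|L_\psi HL_\psi^\top\|_2 .
$$

One may also let $\mathcal H$ contain all mixtures of several row structures. The set in (A2) satisfies (C2), as does any union of such sets over candidate matrices $Q$.

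A *state* is a pair $\mu=(\beta,H)\in\mathcal B\times\mathcal H$. Let $\mathcal N$ be the set of states with $\beta_j=0$, and $\mathcal A_\rho$ the set with $|\beta_j|\ge\rho$. Fix $\alpha_0,\alpha_1\in(0,1/8]$. The *minimax radius* $\rho^*$ is the infimum of those $\rho>0$ for which some test has type-I error at most $\alpha_0$ on $\mathcal N$ and type-II error at most $\alpha_1$ on $\mathcal A_\rho$. Tests may be randomized, and both bounds must hold for all errors allowed by (C1).

We use Talagrand's comparison theorem (Talagrand, 2014, Chapter 2; Vershynin, 2018, Section 8.6). There is a universal $K\ge1$ such that, for sub-Gaussian $\xi$, bounded $T$ containing a nonzero vector, and $0<\delta\le1/2$,

$$
\mathbb E\|\xi\|_T\le K\,\mathbb E\|g\|_T,\qquad 
\Pr\{\|\xi\|_T\ge K\mathcal G_\delta(T)\}\le\delta. \tag{1}
$$

## 3. Pairwise Contrast Inference

### 3.1. The Procedure

The procedure assigns one linear contrast to each pair consisting of a null state and an alternative state. If $\mathcal A_\rho$ is empty, it never rejects. Otherwise it has three steps.

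- **(B1)** For each $\mu=(\beta,H)\in\mathcal N$ and $\mu'=(\beta',H')\in\mathcal A_\rho$, choose $w_{\mu\mu'}\in\mathbb R^n$ with
$$w_{\mu\mu'}^\top X(\beta'-\beta)\ge1.$$
Call this family an *array*. Its rows are $T_\mu=\{w_{\mu\mu'}:\mu'\in\mathcal A_\rho\}$ and its columns are $T^{\mu'}=\{w_{\mu\mu'}:\mu\in\mathcal N\}$.

- **(B2)** Choose the array to make the following *cost* small:
$$
\max\Big\{\sup_{\mu\in\mathcal N}\mathcal G_{\alpha_0}(H^{-1/2}T_\mu),\ \sup_{\mu'\in\mathcal A_\rho}\mathcal G_{\alpha_1}(H'^{-1/2}T^{\mu'})\Big\}.
$$

- **(B3)** Let $P_j$ be the infimum of the $\delta\in(0,1/2]$ such that
$$
\|y-X\beta\|_{T_\mu}\ge K\mathcal G_\delta(H^{-1/2}T_\mu)\quad\text{for every }\mu=(\beta,H)\in\mathcal N. \tag{2}
$$
Set $P_j=1$ if there is no such $\delta$.

The cost is convex and the constraints are linear. Denote the infimum of the cost by $\mathcal W(\rho)$, and put

$$
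\rho^\circ=\inf\{\rho>0:\mathcal W(\rho)\le1\}.
$$

**Theorem 3.1.** *Assume (C1) and (C2). For any array of finite cost, $\Pr(P_j\le\delta)\le\delta$ under $H_{0,j}$, for all $\delta\in(0,1)$.*

The main result shows that no test can improve on this procedure by more than a constant factor.

**Theorem 3.2.** *There is a universal $c>0$ such that, for all $X,j,\mathcal B,\mathcal H$ as in Section 2 and all $\alpha_0,\alpha_1\in(0,1/8]$,*

$$
c\,\rho^\circ\le\rho^*\le2K\rho^\circ .
$$

*For $\rho>2K\rho^\circ$, an array of cost at most $1/(2K)$ exists. Any such array gives $\Pr(P_j\le\alpha_0)\ge1-\alpha_1$ whenever $|\beta_j^*|\ge\rho$.*

*Remark.* The lower bound persists for nondegenerate errors. Let $\mathcal H=\{H\}$, fix $\vartheta\in(0,1)$, and allow only errors of the form

$$
H^{1/2}\epsilon=\sqrt{1-\vartheta}\,g+\sqrt\vartheta\,\xi,
$$

with $\xi$ sub-Gaussian and independent of $g$. They have smooth densities and covariance between $(1-\vartheta)H^{-1}$ and $H^{-1}$. Suppose a test $\phi$ succeeds for them at radius $\rho$. Then $x\mapsto\mathbb E\phi(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,H^{-1/2}g)$ succeeds under (C1) at radius $\rho/\sqrt\vartheta$. Hence $\rho\ge\sqrt\vartheta\rho^*$.

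### 3.2. On Eigen-sparse Coefficients

From now on let $\mathcal H=\{H/\sigma^2\}$, except in Theorem 3.6. Let $Q=D\Delta D^\top$ be the eigendecomposition of $Q$, and define

$$
Z=n^{-1/2}H^{1/2}XD\Delta^{1/2},\qquad 
\theta=\sqrt n\,\sigma^{-1}\Delta^{-1/2}D^\top\beta^*,\qquad 
a=\Delta^{1/2}D^\top e_j .
$$

Then $Y=H^{1/2}y/\sigma$ satisfies

$$
Y=Z\theta+\xi,\qquad \beta_j^*=\sigma\,a^\top\theta/\sqrt n, \tag{3}
$$

with $\xi$ sub-Gaussian. Write $\bar\rho=\sqrt n\rho^*/\sigma$. For an integer $s\ge1$ and $\eta\ge0$, consider

$$
\Theta(s,\eta)=\{\theta:\|\theta_{S^c}\|_1\le\eta\ \text{ for some }S\text{ with }|S|\le s\}.
$$

The statistic $w_S^\top Y$ is unbiased for $a^\top\theta$ on the submodel $S$ exactly when $Z_S^\top w_S=a_S$. Set

$$
\Omega_k=\inf\big\{\mathcal G_{\alpha_0}(\{w_S:|S|=k\}):\ Z_S^\top w_S=a_S\text{ for all }|S|=k\big\}.
$$

This is a finite-dimensional convex program. It resembles the simultaneous inference constant of Berk et al. (2013), except that the submodel estimators are optimized jointly.

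**Theorem 3.3.** *Let the parameter set be $\Theta(s,0)$, with $2s\le p$ and $\alpha_0=\alpha_1$. For every design, and with universal constants,*

$$
c\,\Omega_s\le\bar\rho\le C\,\Omega_{2s}.
$$

The *Riesz condition of rank $q^*$*, which is (A3), states that

$$
c_*\|x\|^2\le\|Zx\|^2\le c^*\|x\|^2\quad\text{whenever }\|x\|_0\le q^*,
$$

where $q^*\le p$. In the notation of Wang et al. (2023), put $c_j=(1-h_j)\xi_{jj}^w+h_j$. For fixed level and power, their detection threshold has order

$$
|c_j|^{-1}\{(R_{jj}^w)^{1/2}+\Psi_j(h_j)\}.
$$

Here $R_{jj}^w$ is the asymptotic variance of the GMDI statistic and $\Psi_j(h_j)$ is its allowance for bias.

**Corollary 3.4.** *On $\Theta(s,\eta)$, assume the Riesz condition of rank $2s$. For every $w\in\mathbb R^n$,*

$$
\bar\rho\le C\{\|w\|+(s\sqrt{\log p}+\sqrt s\,\eta)\|a-Z^\top w\|_\infty\}, \tag{4}
$$

*where $C$ depends on $c_*,c^*,\alpha_0,\alpha_1$. In particular, assume the hypotheses of Theorem 3.3 of Wang et al. (2023), with fixed error scale and Riesz rank at least $2s_0$. Then, for every GMDI weight matrix and every $h_j$ with $c_j\ne0$,*

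$$
\rho^*\le C|c_j|^{-1}\{(R_{jj}^w)^{1/2}+o(1)\Psi_j(h_j)\},
$$

*where $C$ also depends on $C_0$.*

### 3.3. An Explicit Radius and a Polynomial-time Test

Let $\varphi(t)=t\sqrt{\log(e+1/t)}$, with $\varphi(0)=0$. Define the norm

$$
N_s(b)=\max\Big\{\sum_{l=1}^p|b_l|\varphi(\pi_l):\pi_l\ge0,\ \sum_{l=1}^p\pi_l\le s\Big\},
$$

and the convex program in $n$ variables

$$
\mathcal J=\min_w\big\{\|w\|+N_s(a-Z^\top w)+\eta\|a-Z^\top w\|_\infty\big\}. \tag{5}
$$

We strengthen the rank in (A3) as follows.

- **(C3)** For a fixed $\varepsilon>0$, the Riesz condition holds with $q^*\ge s\min\{p^\varepsilon,\ s\log^2p\}$.

Standard Gaussian designs with $p\ge n$ have $q^*\asymp n/\log p$. When $p$ is polynomial in $n$, (C3) therefore allows $s\le n^{1-\kappa}$ for any fixed $\kappa>0$.

**Theorem 3.5.** *Assume (C3) and $p\ge p_0(c_*,c^*,\varepsilon)$. On $\Theta(s,\eta)$,*

$$
c\,\frac{\sigma\mathcal J}{\sqrt n}\le\rho^*\le C\,\frac{\sigma\mathcal J}{\sqrt n},
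$$

*and a polynomial-time test attains the upper bound. The constants depend only on $c_*,c^*,\varepsilon,\alpha_0,\alpha_1$. If $p^\varepsilon\le s\le q^*p^{-\varepsilon}$, then*

$$
\mathcal J\asymp\min_w\big\{\|w\|+(s\sqrt{\log p}+\eta)\|a-Z^\top w\|_\infty\big\}. \tag{6}
$$

The right side of (6) is the usual trade-off between variance and bias in debiasing. In this range it is thus the exact minimax order, logarithm included, on each individual design.

### 3.4. Robust Inference with Heavy-tailed Errors

Fix $\nu\ge2$. Replace sub-Gaussianity in (C1) by

$$
\mathbb E\xi=0,\qquad \mathbb E|v^\top\xi|^\nu\le\|v\|^\nu\quad\text{for all }v. \tag{7}
$$

Let $\Pi_\nu(T)$ be the least $t$ such that

$$
\|x\|_T^\nu\le t^\nu\int|v^\top x|^\nu\,d\mathsf M(v)\quad\text{for all }x,
$$

for some probability measure $\mathsf M$ on the unit sphere. For $\nu=2$ this is a semidefinite program:

$$
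\Pi_2(T)^2=\min\{\operatorname{tr}A:A\succeq ww^\top\text{ for all }w\in T\}.
$$

**Theorem 3.6.** *Under (7), replace $\mathcal G_\delta(T)$ by $\delta^{-1/\nu}\Pi_\nu(T)$ and $K$ by $1$ in Section 3.1. Then Theorem 3.1 holds, and for all $X,j,\mathcal B,\mathcal H$,*

$$
\rho^\circ/2\le\rho^*\le2\rho^\circ.
$$

## 4. Examples

**Setting I: a variable that loads on many eigenvectors.** Let $a=m^{-1/2}\sum_{l\le m}e_l$ and $\eta=0$. Assume the Riesz condition with $q^*\ge s^2\log^2p$, for large $p$. Then

$$
\bar\rho\asymp\min\Big\{1,\ s\sqrt{\log(e+m/s)/m}\Big\}. \tag{8}
$$

For exactly Gaussian errors and an orthonormal design, the estimation rate is $s\{\log(1+m/s^2)/m\}^{1/2}$ (Collier, Comminges and Tsybakov, 2017). At $s\asymp(m/\log m)^{1/2}$ that rate vanishes, whereas (8) does not. The error class therefore matters at the precision of our results.

**Setting II: heavy tails.** Let $Z=[I_n,U]$, where $U$ is orthogonal, has entries $\pm n^{-1/2}$, and has a positive first row. Let $a=e_1$, $\eta=0$ and $2\le s\le\sqrt n/4$. Under (7), for fixed $\nu,\alpha_0,\alpha_1$,

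$$
\bar\rho\asymp1+s^{1-1/\nu}n^{1/\nu-1/2}. \tag{9}
$$

On this design, root-$n$ detection is possible exactly when $s=O(n^{(\nu-2)/(2\nu-2)})$. The exponent is strictly below the value $1/2$ in (A2) for every finite $\nu$.

## 5. Discussion

When only tail bounds on the errors are known, pairwise linear contrasts determine the detection radius up to a constant. This holds for every design and every star-shaped parameter set. It also covers multiple row and column structures, in the sense of the worst case over the candidates.

Three limitations remain. First, the general program can be infinite-dimensional, and efficient computation is proved only under (C3). Second, the user must specify $\mathcal B$ and $\mathcal H$, including a bound on the error scale. Third, the constants are not optimized. Where the central limit theorem behind GMDI applies, its Gaussian critical values may be numerically smaller.

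## Supplement: Proofs of the Main Results

### S.1. A separation lemma

**Lemma S.1.** *Let $B\subset\mathbb R^n$ and $0<\delta\le1/2$. Suppose $\Pr(\xi\in B)\le\delta/2$ for every symmetric, finitely supported, sub-Gaussian $\xi$. Then there is an open symmetric convex set $O\ni0$, disjoint from $B$, with $\Pr(g\notin O)\le\delta$.*

*Proof.* We may assume that $B$ is nonempty. For $v\ne0$, put

$$
f_v(x)=\frac{\cosh(v^\top x)-1}{e^{\|v\|^2/2}-1}.
$$

These functions are nonnegative, even and convex, with $f_v(0)=0$ and $\mathbb Ef_v(g)=1$. A symmetric $\xi$ is sub-Gaussian if and only if $\mathbb Ef_v(\xi)\le1$ for all $v$.

Let $x_1,x_2,\ldots$ be a dense sequence in $B$, and take $\delta_m\in(\delta,1)$ with $\delta_m\to\delta$. Given a probability vector $\pi\in\mathbb R^m$, put mass $\delta_m\pi_i/2$ at each of $\pm x_i$, and the remaining mass at zero. This law gives $B$ probability greater than $\delta/2$, so it is not sub-Gaussian. Hence

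$$
\sup_v\sum_{i\le m}\pi_if_v(x_i)>1/\delta_m\quad\text{for every }\pi. \tag{S1}
$$

The convex hull of the vectors $(f_v(x_i))_{i\le m}$ must therefore meet $(1/\delta_m,\infty)^m$. Otherwise a separating hyperplane would have a nonnegative normal, which after normalization would contradict (S1). So some finite convex combination $F_m$ of the $f_v$ exceeds $1/\delta_m$ at $x_1,\ldots,x_m$.

By convexity, $F_m(x)$ is at most the average of $F_m$ over the unit ball centered at $x$. Since $F_m\ge0$ and $\mathbb EF_m(g)=1$, the $F_m$ are locally uniformly bounded. Such a sequence of convex functions has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9).

The limit $F$ is continuous, nonnegative, even and convex. It satisfies $F(0)=0$ and $F\ge1/\delta$ on $B$. Fatou's lemma gives $\mathbb EF(g)\le1$. Take $O=\{F<1/\delta\}$ and apply Markov's inequality. ∎

### S.2. Proofs of Theorems 3.1 and 3.2

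*Validity.* Bounded rows define continuous seminorms, so (2) describes a closed set. For $\delta\le1/2$ this set is $\{P_j\le\delta\}$. If the true state is $\mu\in\mathcal N$, then (2) implies

$$
\|H^{1/2}\epsilon\|_{H^{-1/2}T_\mu}\ge K\mathcal G_\delta(H^{-1/2}T_\mu).
$$

By (1), this has probability at most $\delta$. Since $P_j$ takes no value in $(1/2,1)$, Theorem 3.1 follows.

*Scaling.* For $t\ge1$, write $\mu/t=(\beta/t,H)$. By (C2), an array $w$ for radius $\rho$ gives the array $t^{-1}w_{\mu/t,\mu'/t}$ for radius $t\rho$. Thus

$$
\mathcal W(t\rho)\le\mathcal W(\rho)/t. \tag{S2}
$$

*Power.* If $\rho>2K\rho^\circ$, then (S2) gives $\mathcal W(\rho)<1/(2K)$. Take an array of cost at most $1/(2K)$, and let the true state be $\mu'\in\mathcal A_\rho$. By (1), $\|\epsilon\|_{T^{\mu'}}<1/2$ with probability at least $1-\alpha_1$. On that event, for all $\mu\in\mathcal N$,

$$
\|y-X\beta\|_{T_\mu}\ge w_{\mu\mu'}^\top\{X(\beta'-\beta)+\epsilon\}>\tfrac12\ge K\mathcal G_{\alpha_0}(H^{-1/2}T_\mu).
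$$

Hence $P_j\le\alpha_0$.

*Lower bound.* Suppose a test $\phi:\mathbb R^n\to[0,1]$ succeeds at radius $\rho$, and let $R=\{\phi\ge1/2\}$. Then $\Pr(y\in R)\le2\alpha_0$ at every null state, and $\Pr(y\notin R)\le2\alpha_1$ at every alternative state.

For each null state, apply Lemma S.1 to $H^{1/2}(R-X\beta)$ with $\delta=4\alpha_0$. For each alternative state, apply it to $H'^{1/2}(R^c-X\beta')$ with $\delta=4\alpha_1$. Transforming back gives open symmetric convex sets $O_\mu,O_{\mu'}$ such that

$$
X\beta+O_\mu\subset R^c,\qquad X\beta'+O_{\mu'}\subset R,
$$

$$
\Pr(H^{-1/2}g\notin O_\mu)\le4\alpha_0,\qquad \Pr(H'^{-1/2}g\notin O_{\mu'})\le4\alpha_1.
$$

It follows that $X(\beta'-\beta)\notin O_\mu+O_{\mu'}$. This sum is open and convex and contains zero. So there is a vector $w_{\mu\mu'}$ with $w_{\mu\mu'}^\top X(\beta'-\beta)=1$ and $w_{\mu\mu'}^\top x<1$ on the sum. In particular, $|w_{\mu\mu'}^\top x|<1$ on both $O_\mu$ and $O_{\mu'}$.

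For $T=H^{-1/2}T_\mu$, we obtain $\Pr(\|g\|_T>1)\le4\alpha_0\le1/2$. Applying this to one element of $T$ at a time gives

$$
\sup_{w\in T}\|w\|\le\frac1{\Phi^{-1}(1-2\alpha_0)}\le\frac{C}{\sqrt{\log(1/\alpha_0)}},
$$

where $\Phi$ is the standard normal distribution function.

A median of $\|g\|_T$ is at most one. By the Gaussian Poincaré inequality, its standard deviation is at most $\sup_{w\in T}\|w\|$. Hence $\mathcal G_{\alpha_0}(T)\le C$. The columns are treated in the same way, so $\mathcal W(\rho)\le C$. Now (S2) gives $\rho^\circ\le C\rho$. ∎

### S.3. Proofs of Theorem 3.3 and Corollary 3.4

We work in the coordinates of (3). Let $\Theta$ be the parameter set and $\alpha=\min(\alpha_0,\alpha_1)$.

**Lemma S.2.** *The following hold with a universal $C$.*

*(a) If $T$ is bounded, $\kappa\ge0$, and $|a^\top d|\le\|Zd\|_T+\kappa$ on $\Theta-\Theta$, then $\bar\rho\le C\{\mathcal G_\alpha(T)+\kappa\}$.*

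*(b) For every $\rho>C\bar\rho$, there is a set $T$ with $\mathcal G_{\alpha_0}(T)\le2$ such that $|a^\top\theta|\le\rho\max\{1,\|Z\theta\|_T\}$ on $\Theta$.*

*Proof.* For (a), let $\rho>\kappa$. Each pair of states at radius $\rho$ has a feasible contrast in $\pm\overline T/(\rho-\kappa)$. The resulting array costs at most $\mathcal G_\alpha(T)/(\rho-\kappa)$, and Theorem 3.2 applies.

For (b), Theorem 3.2 gives an array of cost at most two. Let $T$ be its row at $\theta=0$. If $|a^\top\theta|\ge\rho$, apply the constraint in (B1) to the alternative $\rho\theta/|a^\top\theta|\in\Theta$. ∎

*Proof of Theorem 3.3.* Differences of $s$-sparse vectors are $2s$-sparse. The upper bound is therefore part (a), with $T=\{w_S:|S|=2s\}$ and $\kappa=0$.

For the lower bound, take $\rho$ and $T$ from part (b). Since $\Theta(s,0)$ is a cone, $|a^\top\theta|\le\rho\|Z\theta\|_T$ on it. Fix $S$ with $|S|=s$. The map $Z_Sx\mapsto a_S^\top x$ is then well defined and dominated by $\rho\|\cdot\|_T$.

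By the Hahn–Banach theorem, there is $w_S$ with $Z_S^\top w_S=a_S$ and $|w_S^\top x|\le\rho\|x\|_T$ on $\mathbb R^n$. Thus $\Omega_s\le\rho\,\mathcal G_{\alpha_0}(T)\le2\rho$. ∎

*Proof of Corollary 3.4.* Each $d\in\Theta-\Theta$ has $\|d_{S^c}\|_1\le2\eta$ for some $|S|\le2s$. Hence

$$
\|Z_Sd_S\|^2\le\|d_S\|_1\|Z^\top Zd\|_\infty+2\sqrt{c^*}\,\eta\,\|Z_Sd_S\|.
$$

Since $\|d_S\|_1\le\sqrt{2s/c_*}\,\|Z_Sd_S\|$, this gives

$$
\|d\|_1\le C(s\|Z^\top Zd\|_\infty+\sqrt s\,\eta).
$$

With $b=a-Z^\top w$, we have $|a^\top d|\le|w^\top Zd|+\|b\|_\infty\|d\|_1$. Apply Lemma S.2(a) with $\kappa=C\sqrt s\,\eta\|b\|_\infty$ and

$$
T=\{2w\}\cup\{2Cs\|b\|_\infty Ze_l:l\le p\}.
$$

The bound $\mathbb E\|Z^\top g\|_\infty\le\sqrt{2c^*\log(2p)}$ yields (4).

For the comparison, write the uncorrected GMDI estimator as $m^\top H^{1/2}y$. The definitions in Wang et al. (2023) give $\sigma^2\|m\|^2\le CR_{jj}^w$ and

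$$
\Psi_j(h_j)=\|D^\top(X^\top H^{1/2}m-c_je_j)\|_\infty(\log p/n)^{1/2-r}.
$$

They normalize $\|Q\|_2=1$ and $\|H^{1/2}XDe_l\|^2=n$. Together with (A3), this puts every eigenvalue of $Q$ in $[c_*,1]$. Their (A2) thus gives $\theta\in\Theta(s_0,\eta)$ with $\eta=O(\sqrt{s_0\log p})$.

Take $w=\sqrt n\,m/c_j$ in (4), so that

$$
a-Z^\top w=-c_j^{-1}\Delta^{1/2}D^\top(X^\top H^{1/2}m-c_je_j).
$$

The claim follows because $s_0\sqrt{\log p/n}=o\{(\log p/n)^{1/2-r}\}$. ∎

### S.4. Proof of Theorem 3.5

Write $q=q^*$. For large $p$, (C3) implies $q\ge s\log^2p$.

Split any $x\in\mathbb R^p$ into blocks of size $q$, in decreasing order of magnitude. The Euclidean norms of all blocks after the first sum to at most $\|x\|_1/\sqrt q$. The Riesz condition therefore gives

$$
\|Zx\|\le C(\|x\|+\|x\|_1/\sqrt q),\qquad \|x\|\le C(\|Zx\|+\|x\|_1/\sqrt q). \tag{S3}
$$

The second inequality compares two support functions. It shows that, for every $b\in\mathbb R^p$, there is $v$ with

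$$
\|v\|\le C_1\|b\|,\qquad \|b-Z^\top v\|_\infty\le C_1\|b\|/\sqrt q. \tag{S4}
$$

The function $\varphi$ is a perspective of the concave function $\sqrt{\log(e+x)}$, so it is concave. Being nonnegative on $[0,\infty)$, it is also nondecreasing. Put $\lambda_k=\sqrt{\log(e+k/s)}$, and let $b_{(k)}$ be the $k$-th largest of the $|b_l|$. Then

$$
s\lambda_kb_{(k)}\le N_s(b)\le s\lambda_p\|b\|_\infty. \tag{S5}
$$

The first bound uses $\pi_l=s/k$ on the $k$ largest entries. The second is Jensen's inequality.

**Lower bound, step 1: a random sparse vector.** The norm $N_s$ is the support function of the compact convex set

$$
\Gamma=\Big\{\gamma:|\gamma_l|\le\varphi(\pi_l^0)\text{ for some }\pi^0\ge0\text{ with }\textstyle\sum_l\pi_l^0\le s\Big\}.
$$

By the minimax theorem,

$$
\mathcal J=\max\{a^\top\gamma:\|Z\gamma\|\le1,\ \gamma=\gamma'+\gamma'',\ \gamma'\in\Gamma,\ \|\gamma''\|_1\le\eta\}. \tag{S6}
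$$

Take a maximizer, with weights $\pi^0$. Put $\pi_l=(\pi_l^0+s/p)/4$, so that $\sum_l\pi_l\le s/2$, and let $I=\{l:\pi_l\le1/2\}$.

Partition $I$ greedily into groups of total mass at most one, so that all groups but one have mass above $1/2$. Each index outside $I$ also has mass above $1/2$. Hence the number of groups plus $|I^c|$ is at most $s$.

Independently in each group, select at most one index, choosing $l$ with probability $\pi_l$. Let $B_l$ indicate its selection, and put $A_l=\gamma_l'/(4\pi_l)$. Define

$$
h_l=A_lB_l+\gamma_l''/4\quad(l\in I),\qquad h_l=\gamma_l/4\quad(l\notin I).
$$

Then $h\in\Theta(s,\eta)$ always, and $\mathbb Eh=\gamma/4$. Since $|\gamma_l'|\le\varphi(4\pi_l)$,

$$
A_l^2\le\log\{e+1/(4\pi_l)\}\le\lambda_p^2. \tag{S7}
$$

**Lower bound, step 2: its image is sub-Gaussian.** Let $\zeta=Z(h-\mathbb Eh)$. We show that $\zeta/C$ is sub-Gaussian.

We have $\|h-\mathbb Eh\|\le2\lambda_p\sqrt s$ and $\|h-\mathbb Eh\|_1\le2\lambda_ps$. So (S3) gives $\|\zeta\|\le v_0:=C\lambda_p\sqrt s$. If $\|v\|\ge v_0$, then $\log\mathbb Ee^{v^\top\zeta}\le\|v\|^2$.

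Now let $\|v\|<v_0$. Put $t_l=(Z^\top v)_l$ and $\psi_l(t)=\log\mathbb Ee^{tA_l(B_l-\pi_l)}$. Within a group, for numbers $u_l$ of a common sign,

$$
\mathbb Ee^{\sum_lu_lB_l}=1+\sum_l\pi_l(e^{u_l}-1)\le\prod_l\{1+\pi_l(e^{u_l}-1)\}.
$$

Split the indices by the sign of $t_lA_l$ and apply the Cauchy–Schwarz inequality. This gives

$$
\log\mathbb Ee^{v^\top\zeta}\le\tfrac12\sum_{l\in I}\psi_l(2t_l).
$$

By (S7), $\mathbb Ee^{(A_lB_l)^2}\le4$. The standard equivalence of sub-Gaussian conditions then gives $\psi_l(t)\le Ct^2$. By the Riesz condition, the $q$ largest values of $t_l^2$ sum to at most $c^*\|v\|^2$. Those indices contribute at most $C\|v\|^2$.

Every other index has $t_l^2\le c^*\|v\|^2/q$, and therefore $|A_lt_l|\le C\lambda_p^2\sqrt{s/q}\le C$. For these indices,

$$
\psi_l(2t_l)\le\pi_l(e^{2A_lt_l}-1-2A_lt_l)\le C\pi_l\lambda_p^2\|v\|^2/q.
$$

They contribute at most $Cs\lambda_p^2\|v\|^2/q\le C\|v\|^2$, which proves the claim.

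**Lower bound, step 3: conclusion.** Take $\rho$ and $T$ from Lemma S.2(b). Using (1), step 2 and $\|Z\gamma\|\le1$,

$$
\mathcal J/4=\mathbb E\,a^\top h\le\rho\{1+\mathbb E\|\zeta\|_T+\|Z\gamma\|_T/4\}\le C\rho .
$$

Hence $\mathcal J\le C\bar\rho$.

**Upper bound.** It suffices to estimate $a^\top\theta$ within $C\mathcal J$ with probability at least $1-\alpha$. The test then rejects when the estimate exceeds $C\mathcal J$ in absolute value.

Let $\lambda=\sqrt{2c^*\log(4p/\alpha)}$. Let $\hat\theta$ minimize $\|x\|_1$ subject to $\|Z^\top(Y-Zx)\|_\infty\le\lambda$, as in Candès and Tao (2007). The event $E=\{\|Z^\top\xi\|_\infty\le\lambda\}$ has probability at least $1-\alpha/2$. On $E$, the error $d=\hat\theta-\theta$ satisfies

$$
\|Zd\|^2\le2\lambda\|d\|_1,\qquad \|d\|_1\le2\sqrt s\|d\|+2\eta.
$$

Combining these with (S3),

$$
\|d\|_1\le C\sqrt{s\lambda\|d\|_1}+C\sqrt{s/q}\,\|d\|_1+2\eta .
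$$

For large $p$, it follows that

$$
\|\hat\theta-\theta\|_1\le C(s\sqrt{\log p}+\eta)\quad\text{on }E. \tag{S8}
$$

Let $J_\infty(w)$ be the objective in (6). The estimator $w^\top Y+(a-Z^\top w)^\top\hat\theta$ has error $w^\top\xi+(a-Z^\top w)^\top d$. With probability at least $1-\alpha$, this is at most $CJ_\infty(w)$ in absolute value.

Let $w^*$ solve (5), and put $b=a-Z^\top w^*$. By (C3), one of the following three cases holds.

*Case 1: $\eta\ge s\sqrt{\log p}$.* Here $J_\infty(w^*)\le2\mathcal J$.

*Case 2: $\eta<s\sqrt{\log p}$, $q\ge sp^\varepsilon$ and $s\ge p^\varepsilon/\log p$.* Let $m=\lceil sp^{\varepsilon/2}\rceil$. For large $p$, we have $m\le\min(s^2,q/\log p)$. Let $b'$ retain the $m$ entries of $b$ of largest magnitude. By (S5),

$$
\|b'\|\le\sqrt m\,\mathcal J/s,\qquad \|b-b'\|_\infty\le\frac{C\mathcal J}{s\sqrt{\log p}} .
$$

Applying (S4) to $b'$ gives $v$ with $\|v\|\le C\mathcal J$ and $\|b'-Z^\top v\|_\infty\le C\mathcal J/(s\sqrt{\log p})$. Hence $J_\infty(w^*+v)\le C\mathcal J$.

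Cases 1 and 2 also prove (6), since the reverse inequality follows from (S5).

*Case 3: $\eta<s\sqrt{\log p}$ and $q\ge s^2\log p$.* Order the coordinates so that $|b_l|$ is nonincreasing. Apply (S4) to $e_l$ to obtain $v_l$, and put

$$
U_l=\hat\theta_l+v_l^\top(Y-Z\hat\theta).
$$

By (S8), $|U_l-\theta_l-v_l^\top\xi|\le C_2$ for all $l$ on $E$. Let $\tilde\theta_l$ be $U_l$ soft-thresholded at $\tau_l=C_2+2C_1\lambda_l$.

If $|U_l-\theta_l|\le\tau_l$, the error of $\tilde\theta_l$ is at most $\min(|\theta_l|,2\tau_l)$. Soft thresholding is 1-Lipschitz. Therefore, on $E$,

$$
|\tilde\theta_l-\theta_l|\le\min(|\theta_l|,2\tau_l)+(|v_l^\top\xi|-2C_1\lambda_l)_+ .
$$

By (S5),

$$
\sum_l|b_l|\min(|\theta_l|,2\tau_l)\le2s\max_l|b_l|\tau_l+\eta\|b\|_\infty\le C\mathcal J.
$$

Integrating the sub-Gaussian tail gives

$$
\mathbb E\sum_l|b_l|(|v_l^\top\xi|-2C_1\lambda_l)_+\le C\|b\|_\infty\sum_l(e+l/s)^{-2}\le Cs\|b\|_\infty\le C\mathcal J .
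$$

The estimator $w^{*\top}Y+b^\top\tilde\theta$ has error $w^{*\top}\xi+b^\top(\tilde\theta-\theta)$. Markov's inequality gives the required bound.

All three estimators use only polynomial-size convex programs, sorting and thresholding. ∎

### S.5. Proof of Theorem 3.6

Under (7), $\mathbb E\|\xi\|_T^\nu\le\Pi_\nu(T)^\nu$. Markov's inequality thus replaces the tail bound in (1), with $K=1$. Validity, (S2) and the upper bound follow as in Section S.2.

For the lower bound, repeat the proof of Lemma S.1 with $f_v(x)=|v^\top x|^\nu$ and $\|v\|=1$. Probability measures on the sphere form a weakly compact set. So a subsequence of the $F_m$ converges to

$$
F(x)=\int|v^\top x|^\nu\,d\mathsf M(v)
$$

for some probability measure $\mathsf M$, and $O=\{F<1/\delta\}$ avoids $B$.

Construct the array by separation as before. By homogeneity, $|w^\top x|<1$ on $O$ implies $|w^\top x|^\nu\le\delta F(x)$ for all $x$. Here $\delta=4\alpha_0$ for rows and $\delta=4\alpha_1$ for columns. The cost is therefore at most $4^{1/\nu}\le2$, and (S2) gives $\rho^\circ\le2\rho^*$. ∎

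### S.6. Proofs for Section 4

*Proof of (8).* Taking $w=0$ in (5) gives $\mathcal J\le N_s(a)=s\lambda_m/\sqrt m$. Applying (S4) to $a$, and then (S5), gives $\mathcal J\le C$.

Conversely, let $\gamma=ta$ with $t=c\min(1,s\lambda_m/\sqrt m)$. Then $\gamma\in\Gamma$, with weights $s/m$ on the first $m$ coordinates. By (S3),

$$
\|Z\gamma\|\le Ct(1+\sqrt{m/q^*})\le1
$$

for small $c$. So (S6) gives $\mathcal J\ge t$, and Theorem 3.5 applies. ∎

*Proof of (9).* Let $d$ be supported on a set $S$ with $|S|\le2s$. The matrix $Z_S^\top Z_S-I$ has absolute row and column sums at most $1/2$. Hence $\|d\|_\nu\le2\|Z^\top Zd\|_\nu$, and

$$
|d_1|\le|(Zd)_1|+n^{-1/2}\|d\|_1\le|(Zd)_1|+2n^{-1/2}(2s)^{1-1/\nu}\|Z^\top Zd\|_\nu .
$$

Since $Z$ has $2n$ unit columns, the right side equals $\|Zd\|_T$ for a set with

$$
\Pi_\nu(T)\le C(1+s^{1-1/\nu}n^{1/\nu-1/2}).
$$

The array used in Lemma S.2(a), together with Theorem 3.6, gives the upper bound.

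For the lower bound, let $h$ be a random $s$-sparse vector with $|h_1|=t$ and $\mathbb E|v^\top Zh|^\nu\le\|v\|^\nu$ for all $v$. Let $\chi$ be an independent random sign. Then $Y=\chi Zh$ arises under $\theta=0$ with an admissible error. It also arises under the random alternative $\theta=\chi h$ with zero error. Hence $\bar\rho\ge t$.

The choice $h=e_1$ gives $t=1$. Next, let $B$ be a sum of $s-1$ independent, uniformly chosen coordinate vectors in $\mathbb R^n$, and put

$$
h=A\big(-(s-1)n^{-1/2}e_1,\ B\big).
$$

Because $U\mathbf 1=\sqrt n\,e_1$, we have $Zh=AU(B-\mathbb EB)$.

For independent centered variables $V_i$, Rosenthal's (1970) inequality states that

$$
\mathbb E\Big|\sum_iV_i\Big|^\nu\le C_\nu\Big\{\sum_i\mathbb E|V_i|^\nu+\Big(\sum_i\mathbb EV_i^2\Big)^{\nu/2}\Big\}.
$$

It gives $\mathbb E|v^\top Zh|^\nu\le CA^\nu(s/n)\|v\|^\nu$. We may therefore take $A=c(n/s)^{1/\nu}$, which yields $t\asymp s^{1-1/\nu}n^{1/\nu-1/2}$. ∎
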